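# Optimal step-size and extrapolation schedules for distributed mirror descent in multi-cluster aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the gradient-extrapolation-based distributed mirror descent algorithm of Zhu, Wang, Liu and Chen (2026) can be accelerated by the choice of its step sizes and extrapolation weights. Their assumptions are retained, the number of agents and the network constants are fixed, and schedules are predetermined and common to all agents. Let $\kappa$ be the condition number. A periodic sawtooth schedule reaches relative accuracy $\varepsilon$ in $\mathcal O(\kappa\ln\kappa\,\ln(1/\varepsilon))$ iterations. For large $\kappa$, a quadratic game with five or more agents on a complete graph with time-varying weights shows that no schedule has a better worst-case order. The same example shows that bounded extrapolation weights require order $\kappa^2\ln(1/\varepsilon)$ iterations, the order attained without extrapolation. For the Euclidean mirror map and weights at most $\ell-2$, where $\ell^2\ln\ell\le\kappa$, the optimal order is $\kappa^2\ell^{-2}\ln\ell\,\ln(1/\varepsilon)$.

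## 1 Introduction

In a multi-cluster aggregative game (MAG), agents cooperate inside clusters, clusters compete, and costs are coupled through the sum of all strategies. No agent observes this sum, so distributed Nash equilibrium (NE) seeking commonly estimates it by dynamic average tracking (Koshal et al., 2016). Zhu et al. (2026), building on Wang et al. (2022), combine tracking with mirror descent and gradient extrapolation. They prove an $\mathcal O(1/k)$ rate over time-varying networks and leave open how to choose the step sizes and extrapolation weights for faster convergence.

Linear convergence alone would not settle this question. It is already known for tracking methods without extrapolation on fixed networks (Carnevale et al., 2022; see also Table 1 of Zhu et al., 2026). The purpose of extrapolation is to improve the dependence on the condition number $\kappa$. With exact gradients, a weight close to one lowers the complexity from $\mathcal O(\kappa^2\ln(1/\varepsilon))$ to $\mathcal O(\kappa\ln(1/\varepsilon))$ (Kotsalis et al., 2022). For restricted strongly monotone games on fixed undirected graphs, Tatarenko and Nedić (2025) obtain $\mathcal O(\kappa^2\ln(1/\varepsilon))$ by extrapolation and report it as the best known bound in their setting.

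Several other results suggest that unusual parameters may help. Time-varying steps accelerate gradient descent (Altschuler and Parrilo, 2026) and extragradient on unconstrained biaffine problems (Wu et al., 2026). Large constant extrapolation weights improve the guarantees for bilinear games with delayed feedback (Fujimoto et al., 2026). In the opposite direction, the lower bounds of Kovalev et al. (2022) for decentralized variational inequalities apply to a broad class of methods, but are only linear in $\kappa$. None of these results identifies the best schedule for a method driven by tracked gradients.

This paper answers that question for the algorithm of Zhu et al. (2026). The main contributions, summarized in Table 1, are as follows.

- A sawtooth schedule is designed under which the unchanged recursion needs $\mathcal O(\kappa\ln\kappa\,\ln(1/\varepsilon))$ iterations. The result allows constraints, Bregman divergences, restricted strong monotonicity and jointly connected digraphs.
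- A worst-case example gives a matching lower bound for every predetermined schedule, with no boundedness, monotonicity or periodicity requirement. Hence this algorithm cannot attain the centralized complexity.
- The effect of capping the extrapolation weight is quantified. A constant cap, as in the original schedule, forces order $\kappa^2$. In the Euclidean case, $1/2$ is the critical exponent of $\kappa$ in the cap needed for full acceleration.

**Table 1.** Optimal worst-case number of iterations, divided by $\ln(1/\varepsilon)$, for weights at most $\Lambda=\ell-2$, under the conditions of Corollary 1.

| Cap on the weights | Mirror maps covered | Optimal order |
|---|---|---|
| $\Lambda$ constant, including $\Lambda=0$ | All | $\kappa^2$ |
| $\ell^2\ln\ell\le\kappa$ | Euclidean | $\kappa^2\ell^{-2}\ln\ell$ |
| $\ell\ge\kappa^{\chi}$, with $\chi>1/2$ fixed | Euclidean | $\kappa\ln\kappa$ |
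| $\ell\ge\kappa$, or no cap | All | $\kappa\ln\kappa$ |

*Notations:* The norm $\|\cdot\|$ is Euclidean, and bold letters stack the variables of all agents. The relation $A\lesssim B$ means that $A$ is at most $B$ times a constant depending only on the number of agents $m$ and the network constants $\gamma,Q$ below. The relation $A\asymp B$ means $A\lesssim B\lesssim A$. The imaginary unit is $\mathrm i$, and $K^{\mathsf H}$ is the conjugate transpose of $K$.

## 2 Problem Formulation

### 2.1 Multi-cluster Aggregative Games

The $m$ agents are partitioned into clusters $\mathcal M^l$ of sizes $m^l$. Agent $j$ chooses $x_j\in\Omega_j\subset\mathbb R^d$ and has cost $f_j(x_j,\psi(\mathbf x))$, where $\psi(\mathbf x)=\sum_jx_j$. Each cluster minimizes the sum of its members' costs. Put $\Omega=\prod_j\Omega_j$. For $j\in\mathcal M^l$, define
$$
G_j(\mathbf x,\mathbf z)=\nabla_1f_j(x_j,z_j)+\sum_{i\in\mathcal M^l}\nabla_2f_i(x_i,z_i),\qquad F_j(\mathbf x)=G_j(\mathbf x,\mathbf 1\otimes\psi(\mathbf x)).
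$$
The pseudo-gradient $F$ stacks the $F_j$. The assumptions below are those of Zhu et al. (2026), with $L$ denoting the largest of their three Lipschitz constants.

**Assumption 1.** Each $\Omega_j$ is convex and compact. Each $f_j$ is continuously differentiable, and $f_j(x_j,\psi(\mathbf x))$ is convex in the strategies of the cluster containing $j$.

**Assumption 2.** The map $F$ is $L$-Lipschitz on $\Omega$, each $G_j(\mathbf x,\cdot)$ is $L$-Lipschitz, and $\|\nabla_2f_j(x,z)-\nabla_2f_j(x',z')\|\le L(\|x-x'\|+\|z-z'\|)$ on $\Omega_j\times\mathbb R^d$.

Under Assumption 1, an NE $\mathbf x^*$ exists and is characterized by $\langle F(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge0$ for all $\mathbf x\in\Omega$. For a differentiable, $1$-strongly convex mirror map $\phi$, let
$$
D_\phi(x,x')=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle,\qquad \bar D_\phi(\mathbf x,\mathbf x')=\sum_jD_\phi(x_j,x_j').
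$$
Then $\bar D_\phi(\mathbf x,\mathbf x')\ge\frac12\|\mathbf x-\mathbf x'\|^2$. The Euclidean case is $\phi=\frac12\|\cdot\|^2$.

**Assumption 3.** For some $\mu>0$ and all $\mathbf x\in\Omega$, $\langle F(\mathbf x)-F(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge2\mu\bar D_\phi(\mathbf x,\mathbf x^*)$.

The condition number is $\kappa=L/\mu$, and $\kappa\ge2$ throughout.

### 2.2 Communication Networks

At time $k$, all agents communicate with a weight matrix $C_k^0$, and cluster $l$ communicates internally with a weight matrix $C_k^l$.

**Assumption 4.** These matrices are doubly stochastic with positive diagonals, and their nonzero entries are at least $\gamma>0$. For each network, the union of the graphs over each block $\{nQ,\dots,(n+1)Q-1\}$ is strongly connected.

**Lemma 1** (Nedić et al., 2008). *Under Assumption 4, there are $\beta>0$ and $\eta\in(0,1)$, depending only on $m,\gamma,Q$, such that for $k\ge t$ every entry of $C_k^0\cdots C_t^0$ is within $\beta\eta^{k-t}$ of $1/m$, and every entry of $C_k^l\cdots C_t^l$ is within $\beta\eta^{k-t}$ of $1/m^l$.*

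## 3 Algorithm Design

A *schedule* is a predetermined sequence of step sizes $\alpha_k>0$ and extrapolation weights $\lambda_k\ge0$. Zhu et al. take $\lambda_k>0$; the value zero, a plain mirror step, is also allowed here. Write $b_k=\alpha_k\lambda_k$ and $c_k=\alpha_k+b_k$.

**Algorithm 1** (Zhu et al., 2026). Start from $x_{j,0}\in\Omega_j$, $v_{j,0}=x_{j,0}$ and $y_{j,0}=\nabla_2f_j(x_{j,0},mv_{j,0})$. For $j\in\mathcal M^l$, let $Y_{j,k}=\nabla_1f_j(x_{j,k},mv_{j,k})+m^ly_{j,k}$ and $Y_{j,-1}=Y_{j,0}$. For $k\ge0$, update
$$
\begin{aligned}
x_{j,k+1}&=\operatorname*{argmin}_{x\in\Omega_j}\big\{\langle c_kY_{j,k}-b_kY_{j,k-1},x\rangle+D_\phi(x_{j,k},x)\big\},\\
v_{j,k+1}&=\sum_i[C_k^0]_{ji}v_{i,k}+x_{j,k+1}-x_{j,k},\\
y_{j,k+1}&=\sum_{i\in\mathcal M^l}[C_k^l]_{ji}y_{i,k}+\nabla_2f_j(x_{j,k+1},mv_{j,k+1})-\nabla_2f_j(x_{j,k},mv_{j,k}).
\end{aligned}
$$

Let $\tilde v_{j,k}$ be the deviation of $v_{j,k}$ from its average over all agents, and let $\tilde y_{j,k}$ be the deviation of $y_{j,k}$ from its cluster average. The initial error, which includes the initial tracking error, is
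$$
\Delta_0=\bar D_\phi(\mathbf x_0,\mathbf x^*)+w_0^2,\qquad w_0=\|\tilde{\mathbf v}_0\|+\|\tilde{\mathbf y}_0\|/L.
$$

**Definition 1.** Fix $m,\gamma,Q,L,\mu$. An *instance* consists of a game, a mirror map, networks and an initial point satisfying Assumptions 1–4. For $\Lambda\in[0,\infty]$, let $T(\Lambda,\varepsilon)$ be the least $T$ for which some schedule with all $\lambda_k\le\Lambda$ gives $\|\mathbf x_T-\mathbf x^*\|^2\le\varepsilon\Delta_0$ on every instance. Define $T_{\rm E}(\Lambda,\varepsilon)$ in the same way using only Euclidean instances. Put $\ell=\Lambda+2$.

To define the proposed schedule, set
$$
q=\max\{\sqrt\eta,1/2\},\qquad p=(1-q)/2\le1/4,\qquad r=1-p=q+p.
$$
Let $M$ be the constant of Lemma 2 below. Given a period $N\ge1$ and a scale $0<\sigma\le p^2$, the *sawtooth schedule* is
$$
\alpha_k=\frac{\sigma p}{ML}\,r^i,\qquad\lambda_k=\frac{r^{-i}-1}{p},\qquad i=k\bmod N.\tag{1}
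$$
Equivalently, $b_k=\tau_i$ and $c_k=\tau_{i+1}$, where $\tau_i=\sigma(1-r^i)/(ML)$.

**Remark 1.** In the Euclidean case with inactive constraints, a period starting at $k$ gives $\mathbf x_{k+i+1}=\mathbf x_k-\tau_{i+1}\mathbf Y_{k+i}$. This is a fixed-point iteration for a proximal step, an idea that underlies the prox-method of Nemirovski (2004). The strategies slow down during the period, so the trackers catch up. The gradual growth of $\tau_i$ is what allows constraints to be handled, although Algorithm 1 does not store the proximal center $\mathbf x_k$.

## 4 Convergence Analysis

### 4.1 Preliminary Results

Assumptions 1–4 hold throughout this section. Let $u_0=w_0$ and $u_k=\|\mathbf x_k-\mathbf x_{k-1}\|$ for $k\ge1$. Recent movement is measured by
$$
w_k=\sum_{s=0}^kq^{k-s}u_s,\qquad\text{so that}\qquad w_{k+1}=qw_k+u_{k+1}.
$$

**Lemma 2.** *There is $M\ge1$, depending only on $m,\gamma,Q$, such that for every schedule and every $k\ge0$,*
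$$
\|\mathbf Y_k-F(\mathbf x_k)\|\le MLw_k,\qquad\|\mathbf Y_k-\mathbf Y_{k-1}\|\le MLw_k.
$$

**Proof.** Double stochasticity and the initialization give
$$
\sum_jv_{j,k}=\psi(\mathbf x_k),\qquad\sum_{j\in\mathcal M^l}y_{j,k}=\sum_{j\in\mathcal M^l}\nabla_2f_j(x_{j,k},mv_{j,k}).
$$
Unrolling the $v$-recursion and applying Lemma 1 gives $\|\tilde{\mathbf v}_k\|\lesssim\sum_{s\le k}\eta^{k-s}u_s$. Also, $\|\mathbf v_k-\mathbf v_{k-1}\|\le2\|\tilde{\mathbf v}_{k-1}\|+u_k$. By Assumption 2, the increment of $\nabla_2f_j$ entering $y_{j,k}$ therefore has norm $\lesssim L\sum_{s\le k}\eta^{k-s}u_s$. Unrolling the $y$-recursion gives
$$
\|\tilde{\mathbf y}_k\|\lesssim L\sum_{s\le k}(k-s+1)\eta^{k-s}u_s\lesssim Lw_k.
$$
The first claim now follows from
$$
Y_{j,k}-F_j(\mathbf x_k)=m^l\tilde y_{j,k}+G_j(\mathbf x_k,m\mathbf v_k)-G_j(\mathbf x_k,\mathbf 1\otimes\psi(\mathbf x_k)).
$$
The second claim is trivial for $k=0$. For $k\ge1$ it follows, after enlarging $M$, from the first claim, the Lipschitz continuity of $F$, $u_k\le w_k$ and $w_{k-1}\le2w_k$. ∎

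The next lemma shows that, over a whole period, only the final value of $w$ is amplified by $\kappa$. Let $V_k=\bar D_\phi(\mathbf x_k,\mathbf x^*)+pq\,w_k^2$.

**Lemma 3.** *Under (1), for every multiple $k$ of $N$,*
$$
\Big(1+\frac{p\sigma}{M\kappa}\Big)V_{k+N}+\frac{p^2}{2}\sum_{i=1}^Nr^{1-i}w_{k+i}^2\le V_k+2\sigma M\kappa\,w_{k+N}^2.\tag{2}
$$

**Proof.** Shift the indices so that the period starts at $0$. Write $D_i=\bar D_\phi(\mathbf x_i,\mathbf x^*)$ and
$$
\mathbf H_i=\tau_{i+1}\mathbf Y_i-\tau_i\mathbf Y_{i-1}=\alpha_i\mathbf Y_{i-1}+\tau_{i+1}(\mathbf Y_i-\mathbf Y_{i-1}).
$$
The optimality condition of the mirror step and the three-point identity give, for $\mathbf x\in\Omega$,
$$
\langle\mathbf H_i,\mathbf x_{i+1}-\mathbf x\rangle\le\bar D_\phi(\mathbf x_i,\mathbf x)-\bar D_\phi(\mathbf x_{i+1},\mathbf x)-\tfrac12u_{i+1}^2.\tag{3}
$$
For $\mathbf x=\mathbf x_i$, the right side is at most $-u_{i+1}^2$. Lemma 2 then yields
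$$
-\alpha_i\langle\mathbf Y_{i-1},\mathbf x_{i+1}-\mathbf x_i\rangle\ge u_{i+1}^2-\sigma w_iu_{i+1}\ge\tfrac12(u_{i+1}^2-\sigma^2w_i^2).\tag{4}
$$
Since $\tau_0=0$, summation by parts gives
$$
\sum_{i=0}^{N-1}\langle\mathbf H_i,\mathbf x_{i+1}-\mathbf x^*\rangle=\tau_N\langle\mathbf Y_{N-1},\mathbf x_N-\mathbf x^*\rangle-\sum_{i=0}^{N-1}\tau_i\langle\mathbf Y_{i-1},\mathbf x_{i+1}-\mathbf x_i\rangle.
$$
Sum (3) with $\mathbf x=\mathbf x^*$, and apply (4) multiplied by $\lambda_i=\tau_i/\alpha_i$. The result is
$$
D_N+\tau_N\langle\mathbf Y_{N-1},\mathbf x_N-\mathbf x^*\rangle+\frac12\sum_{i=0}^{N-1}\big[(1+\lambda_i)u_{i+1}^2-\sigma^2\lambda_iw_i^2\big]\le D_0.\tag{5}
$$

Lemma 2 gives $\|\mathbf Y_{N-1}-F(\mathbf x_N)\|\le2MLw_N$. By Assumption 3, the NE condition and Young's inequality,
$$
\langle\mathbf Y_{N-1},\mathbf x_N-\mathbf x^*\rangle\ge2\mu D_N-2MLw_N\|\mathbf x_N-\mathbf x^*\|\ge\mu D_N-\frac{2M^2L^2}{\mu}w_N^2.
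$$
Since $p\sigma\le ML\tau_N\le\sigma$, the second term in (5) is at least $\frac{p\sigma}{M\kappa}D_N-2\sigma M\kappa w_N^2$.

Convexity of the square gives $u_{i+1}^2\ge2p(w_{i+1}^2-qw_i^2)$. Moreover, $1+\lambda_i\ge r^{-i}$, $\lambda_0=0$ and $\sigma^2\lambda_i\le p^2r^{-i}$. Using $r-q=p$, the third term in (5) is at least
$$
pr^{1-N}w_N^2-pq\,w_0^2+\frac{p^2}{2}\sum_{i=1}^{N-1}r^{-i}w_i^2.
$$
Finally, $pr^{1-N}\ge pr+p^2r^{1-N}$ and $r\ge q\big(1+\frac{p\sigma}{M\kappa}\big)$. Substitution in (5) proves (2). ∎

In the Euclidean case, the movement at the end of a period is also controlled by the movement at its start.

**Lemma 4.** *Under (1) with $\phi=\frac12\|\cdot\|^2$, for every multiple $k$ of $N$,*
$$
w_{k+N}\le p^{-1}(r+3\sigma/p)^{N-1}w_{k+1}.
$$

**Proof.** Shift the indices as before, and let $1\le i\le N-1$. The vector $\mathbf n=\mathbf x_{i-1}-\mathbf H_{i-1}-\mathbf x_i$ lies in the normal cone of $\Omega$ at $\mathbf x_i$. Thus $\mathbf x_i$ is the projection of $\mathbf x_i+r\mathbf n$ onto $\Omega$, while $\mathbf x_{i+1}$ is the projection of $\mathbf x_i-\mathbf H_i$. Since $\alpha_i=r\alpha_{i-1}$,
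$$
\mathbf H_i-r\mathbf H_{i-1}=\tau_{i+1}(\mathbf Y_i-\mathbf Y_{i-1})-r\tau_{i-1}(\mathbf Y_{i-1}-\mathbf Y_{i-2}).
$$
Nonexpansiveness of the projection and Lemma 2 give
$$
u_{i+1}\le\|\mathbf H_i+r\mathbf n\|\le ru_i+\sigma(w_i+w_{i-1})\le ru_i+3\sigma w_i.
$$
For $U_i=\max\{u_i,pw_i\}$, it follows that $u_{i+1}\le(r+3\sigma/p)U_i$ and $pw_{i+1}\le(q+pr+3\sigma)U_i$. Hence $U_{i+1}\le(r+3\sigma/p)U_i$. The claim follows from $U_1\le w_1$. ∎

### 4.2 Main Results

**Theorem 1.** *Let Assumptions 1–4 hold, let $0\le\Lambda<\infty$, and let $N$ be the largest integer with $r^{1-N}\le1+p\Lambda$. Then (1) satisfies $\lambda_k\le\Lambda$. In each case below, $\sigma$ can be chosen independently of the instance so that*
$$
\|\mathbf x_k-\mathbf x^*\|^2\lesssim\Delta_0\,e^{-k/\mathcal T}\qquad\text{for all }k\ge0.\tag{6}
$$

1. *For any mirror map and $\ell\le\kappa$, one has $\mathcal T\lesssim\kappa^2\ell^{-1}\ln\ell$. In particular, $\ell=\kappa$ gives $\mathcal T\lesssim\kappa\ln\kappa$.*
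2. *For the Euclidean mirror map and $\ell^2\ln\ell\le\kappa$, one has $\mathcal T\lesssim\kappa^2\ell^{-2}\ln\ell$.*
3. *For the Euclidean mirror map and $\ell=\kappa^\chi$ with $\chi>1/2$, one has $\mathcal T\lesssim\kappa\ln\kappa$, with a constant that also depends on $\chi$.*

**Proof.** The choice of $N$ gives $\lambda_k\le\Lambda$, $N\lesssim\ln\ell$ and $r^{1-N}>r(1+p\Lambda)\ge p\ell/2$. Suppose that $\sigma\le p^2$ and that every period satisfies
$$
2\sigma M\kappa\,w_{k+N}^2\le\frac{p^2}{4}\sum_{i=1}^Nr^{1-i}w_{k+i}^2.\tag{7}
$$
Then (2) gives $V_{nN}\le(1+\frac{p\sigma}{M\kappa})^{-n}\Delta_0$ and $\sum_{i=1}^Nr^{1-i}w_{k+i}^2\le4V_k/p^2$. By the Cauchy–Schwarz inequality, the total movement during the period is at most
$$
\sum_{i=1}^Nw_{k+i}\le2p^{-3/2}\sqrt{V_k}.
$$
Thus (6) holds at all iterations with $\mathcal T=2NM\kappa/(p\sigma)$. It remains to ensure (7).

In case 1, take $\sigma=p^3\ell/(16M\kappa)$. The term $i=N$ alone then gives (7).

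In the Euclidean case, Lemma 4 shows that the term $i=1$ gives (7) whenever
$$
8\sigma M\kappa\,(r+3\sigma/p)^{2N-2}\le p^4.\tag{8}
$$
In case 2, take $\sigma=\sigma_0\ell^2/\kappa$, so that $\sigma N\lesssim\sigma_0$. For a sufficiently small constant $\sigma_0$, one has $\sigma\le p^2$ and
$$
(r+3\sigma/p)^{2N-2}\le r^{2N-2}e^{8\sigma N/p}\le8(p\ell)^{-2}.
$$
Then (8) holds if also $\sigma_0\le p^6/(64M)$.

In case 3, take a constant $\sigma\le p^6/(32M)$ with $r+3\sigma/p\le r^{1/(2\chi)}$. The power in (8) is then at most $(2/(p\ell))^{1/\chi}\le4/(p^2\kappa)$, which proves (8). ∎

**Remark 2.** For $\ell=\kappa$ in case 1, the schedule depends on $\mu$ only through the period $N=\mathcal O(\ln\kappa)$.

## 5 Worst-Case Example

This section constructs a game in which the network weights can steer the gradient estimates, by an amount proportional to the agents' recent movement. That freedom is then used against an arbitrary schedule.

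### 5.1 Preliminary Results

Let $m\ge5$, and let each agent form its own cluster. Identify $\mathbb R^{2m}$ with $\mathbb C^m$, using $\langle x,z\rangle=\operatorname{Re}(x^{\mathsf H}z)$ and the standard basis $e_1,\dots,e_m$. For $n\in\mathbb Z_m$, let $[P_n]_{jj'}=m^{-1}\exp(2\pi\mathrm i\,n(j-j')/m)$. These matrices are mutually orthogonal projections, and $\overline{P_n}=P_{-n}$.

Fix $a\in\mathbb C$ with $\operatorname{Re}a=\mu$ and $|a|\le1/3$. Define the game by
$$
\begin{gathered}
K^\top=(a-2\mu)P_0+(\mathrm i-a)P_1-\mathrm iP_2,\\
f_j(x,z)=\mu(1+1/m)\|x\|^2+\langle x,Kz\rangle,\qquad\Omega_j=\{\xi e_j:\xi\in\mathbb C,\ |\xi|\le R\},
\end{gathered}\tag{9}
$$
with $R\ge1$, the Euclidean mirror map, and $x_{j,0}=e_j$.

The matrix $K$ is normal, $\|K\|\le4/3$, its eigenvalues have real parts at least $-\mu$, and $K_{jj}=-2\mu/m$. As a function of its own strategy $\xi e_j$, the cost of agent $j$ is $\mu(1-1/m)|\xi|^2$ plus a linear term. Hence Assumption 1 holds. The gradients are
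$$
\nabla_1f_j=2\mu(1+1/m)x+Kz,\qquad\nabla_2f_j=K^{\mathsf H}x.
$$
On the linear span of $\Omega$, one has $\|\psi(\mathbf x)\|=\|\mathbf x\|$. Therefore, on that span,
$$
\|F(\mathbf x)\|\le3\sqrt m\,\|\mathbf x\|,\qquad\langle F(\mathbf x),\mathbf x\rangle=2\mu\|\mathbf x\|^2+\langle\psi(\mathbf x),K\psi(\mathbf x)\rangle\ge\mu\|\mathbf x\|^2.
$$
Since $F$ is linear, Assumptions 2 and 3 hold with $L=3\sqrt m$ and $\mathbf x^*=0$. The game is even $\mu$-strongly monotone. Its initial error is $\Delta_0=m/2+(m-1)\le3m/2$.

Given a schedule, consider complex sequences satisfying
$$
\xi_{k+1}=\xi_k-c_kg_k+b_kg_{k-1},\qquad\xi_0=1,\quad g_{-1}=g_0=0.\tag{10}
$$
With the convention $\xi_{-1}=0$, put
$$
\theta=1/40,\qquad\delta_k=\xi_k-\xi_{k-1},\qquad s_0=0,\qquad s_{k+1}=\theta(s_k+|\delta_k|).
$$
Call the sequences *admissible* if
$$
|g_k-a\xi_{k-1}|\le s_k\qquad\text{for all }k\ge0.\tag{11}
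$$

**Lemma 5.** *For any admissible sequences, there are doubly stochastic matrices $C_k^0$, with all entries at least $1/(2m)$, having the following property. If $R\ge\max_{k\le T}|\xi_k|$, then Algorithm 1 on the game (9) produces $x_{j,k}=\xi_ke_j$ for all $j$ and all $k\le T$.*

**Proof.** Let $\operatorname{sgn}\delta=\delta/|\delta|$ and $\operatorname{sgn}0=1$. Define
$$
\zeta_{1,k}=3s_k\operatorname{sgn}\delta_k,\qquad\zeta_{2,k}=(1+\mathrm ia)\zeta_{1,k}+\mathrm i(g_k-a\xi_{k-1}),\qquad\omega_{n,k}=\delta_k+\zeta_{n,k}.
$$
By (11), $|\zeta_{2,k}-\zeta_{1,k}|\le2s_k$. Thus, for $n=1,2$,
$$
|\omega_{n,k}|\ge|\delta_k|+s_k,\qquad|\zeta_{n,k+1}|\le5s_{k+1}\le|\omega_{n,k}|/8.
$$
Choose $\rho_{n,k}$ with $|\rho_{n,k}|\le1/8$ and $\zeta_{n,k+1}=\rho_{n,k}\omega_{n,k}$, and set
$$
C_k^0=P_0+\sum_{n=1}^2\big(\rho_{n,k}P_n+\overline{\rho_{n,k}}P_{-n}\big).
$$
This matrix is real, its row and column sums equal one, and its entries are at least $(1-4/8)/m$. Since $0,\pm1,\pm2$ are distinct modulo $m$, one has $C_k^0P_n=\rho_{n,k}P_n$ for $n=1,2$.

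Let $W_k$ be the matrix with rows $v_{j,k}^\top$. The induction hypothesis is
$$
x_{j,k}=\xi_ke_j,\qquad W_kP_0=\xi_kP_0,\qquad W_kP_n=\omega_{n,k}P_n\quad(n=1,2).
$$
It holds at $k=0$, where $W_0=I$ and $\omega_{n,0}=1$. In singleton clusters, $y_{j,k}=K^{\mathsf H}x_{j,k}$. The $j$th coordinate of $Y_{j,k}$ is therefore
$$
\begin{aligned}
2\mu\xi_k+m[W_kK^\top]_{jj}&=a\xi_k+(\mathrm i-a)\omega_{1,k}-\mathrm i\omega_{2,k}\\
&=a\xi_{k-1}+(\mathrm i-a)\zeta_{1,k}-\mathrm i\zeta_{2,k}=g_k.
\end{aligned}
$$
Projection onto $\Omega_j$ removes the other coordinates. For $k<T$, (10) and the choice of $R$ give $x_{j,k+1}=\xi_{k+1}e_j$. The identity $W_{k+1}=C_k^0W_k+\delta_{k+1}I$ completes the induction. ∎

The next lemma keeps $\xi_k$ on a line that is nearly tangent to a circle around the equilibrium, for as long as (11) permits. Large coefficients $c_k$ create movement along the line, which prolongs this phase. Consequently, a change of direction is needed only at times when $c_k$ is small.

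**Lemma 6.** *Let $\mu\le\theta^4/36$ and $\Lambda\in[0,\infty]$, and choose $a$ with $\operatorname{Re}a=\mu$ and*
$$
|a|=\max\Big\{\frac{\theta\sqrt\mu}{2},\ \frac{\theta^4}{48\ell}\Big\}.\tag{12}
$$
*Put $\nu=3|a|/\theta$ and $N_a=\ln(1/\nu)/\ln40$. For every schedule with $\lambda_k\le\Lambda$, there are admissible sequences satisfying*
$$
|\xi_k|^2\ge\frac34\exp\Big(-\frac{8\mu^2k}{|a|^2N_a}\Big)\qquad\text{for all }k\ge0.\tag{13}
$$

**Proof.** The hypotheses give $4\mu\le|a|\le\theta^3/12$. Hence $\nu\le\theta^2/4$ and $N_a>2$.

The sequences are built in phases. A phase starts at an index $k_0$ such that $\hat\xi:=\xi_{k_0}\ne0$, $g_{k_0}=a\hat\xi$, $g_{k_0-1}=(1+J_{k_0-1})a\hat\xi$ for some real $J_{k_0-1}$, and (11) holds up to $k_0$. The first phase has $k_0=1$, $\hat\xi=1$ and $J_0=-1$.

*Step 1: a trial continuation.* For $k\ge k_0$, take $g_k=(1+J_k)a\hat\xi$ with $J_k$ real. By (10), $\xi_k=(1-A_ka)\hat\xi$, where the real numbers $A_k$ satisfy
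$$
A_{k_0}=0,\qquad A_{k+1}-A_k=\alpha_k-b_kJ_{k-1}+c_kJ_k.
$$
Define recursively
$$
S_k=\sum_{i=k_0+1}^{k-1}\theta^{k-i}|A_i-A_{i-1}|,\qquad J_k=\pm S_k/2.
$$
The sign of $J_k$ is that of $\alpha_k-b_kJ_{k-1}$, and is arbitrary if this number vanishes. Then $J_{k_0}=0$ and
$$
|A_{k+1}-A_k|=|\alpha_k-b_kJ_{k-1}|+c_kS_k/2.\tag{14}
$$
Along the trial continuation, $s_k\ge|a\hat\xi|S_k$. Minimizing over real $A_k$ also gives
$$
|\xi_k|^2\ge(1-\mu^2/|a|^2)|\hat\xi|^2\ge\tfrac34|\hat\xi|^2.\tag{15}
$$

Call an index $k>k_0$ *covered* if $S_k\ge\nu|A_{k-1}|$. Condition (11) holds at every covered index, because
$$
|g_k-a\xi_{k-1}|=|a\hat\xi|\,|J_k+aA_{k-1}|\le|a\hat\xi|S_k(1/2+\theta/3)\le s_k.
$$
If every index is covered, the phase continues forever. Otherwise, let $t+2$ be the first uncovered index.

*Step 2: the phase is long, and $c_t$ is small.* The definition of $S_k$ gives $S_{t+2}\ge\theta^{t+1-k_0}|A_{t+1}|$. Since $t+2$ is uncovered, $\theta^{t+1-k_0}<\nu$, that is,
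$$
t+1-k_0>N_a.\tag{16}
$$
In particular, $t\ge k_0+2$, and $t$ is covered. Put $B=|A_{t-1}|$ and $E=|A_t-A_{t-1}|+|A_{t+1}-A_t|$. Then $\theta^2E\le S_{t+2}<\nu(B+E)$. Hence $B>0$ and
$$
E\le2\nu B/\theta^2\le B/2.\tag{17}
$$
By (14) and $S_t\ge\nu B$, one has $c_t\nu B/2\le E$. Moreover, $S_{t-1}\le S_t/\theta$ gives $b_t|J_{t-1}|\le c_tS_t/(2\theta)$, so (14) implies $\alpha_t\le E/\theta$. Consequently,
$$
c_t\le4/\theta^2,\qquad\alpha_t\le2\nu B/\theta^3.\tag{18}
$$

*Step 3: changing direction.* Keep the trial values of $g_k$ for $k<t$, and hence those of $\xi_k$ for $k\le t$. Define
$$
\hat A=A_t+\alpha_t-b_tJ_{t-1},\qquad\hat\xi'=\Big(1-\frac{\hat Aa}{1+c_ta}\Big)\hat\xi,\qquad g_t=g_{t+1}=a\hat\xi'.
$$
Since $\xi_t+b_tg_{t-1}=(1+(c_t-\hat A)a)\hat\xi=(1+c_ta)\hat\xi'$, recursion (10) gives $\xi_{t+1}=\hat\xi'$.

By (14) and (17), $|\hat A-A_{t-1}|\le E\le B/2$, so $B/2\le|\hat A|\le3B/2$. Also, $|1+c_ta|\ge1$. Thus each of $\xi_{t-1}$, $\xi_t$ and $\hat\xi'$ lies within $\frac32B|a\hat\xi|$ of $\hat\xi$. For $k\in\{t,t+1\}$, it follows that
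$$
|g_k-a\xi_{k-1}|\le3|a|B|a\hat\xi|=\theta\nu B|a\hat\xi|\le\theta s_t\le s_k.
$$
Hence (11) holds up to $t+1$.

*Step 4: the progress made in one phase.* Expanding the squares gives
$$
\frac{|\hat\xi'|^2}{|\hat\xi|^2}=1-\frac{Z}{|1+c_ta|^2},\qquad Z=2\hat A(\mu+c_t|a|^2)-\hat A^2|a|^2.
$$
If the first term in (12) is the maximum, then (18) gives $c_t|a|^2\le\mu$. Maximizing over $\hat A$ yields $Z\le4\mu^2/|a|^2$.

Otherwise $\nu=\theta^3/(16\ell)$, and (18) gives $c_t\le\ell\alpha_t\le B/8\le|\hat A|/4$. Then
$$
Z\le2|\hat A|\mu-\hat A^2|a|^2/2\le2\mu^2/|a|^2.
$$
In both cases, since $4\mu^2/|a|^2\le1/4$,
$$
|\hat\xi'|^2\ge(1-4\mu^2/|a|^2)|\hat\xi|^2\ge e^{-8\mu^2/|a|^2}|\hat\xi|^2.\tag{19}
$$
A new phase therefore starts at $t+1$, with $J_t=0$. By (16), at most $k/N_a$ phases have ended by time $k$. Combining (15) and (19) proves (13). ∎

### 5.2 Main Results

Define
$$
\mathcal T^*(\kappa,\Lambda)=\kappa\ln\kappa+\kappa^2\,\frac{\ln\ell}{\ell^2},
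$$
where the second term is zero for $\Lambda=\infty$. Let $\kappa_0=108\cdot40^4\sqrt m$. No attempt is made to optimize the constants.

**Theorem 2.** *Let $m\ge5$, $\gamma\le1/(2m)$, $Q\ge1$, $\kappa\ge\kappa_0$ and $\Lambda\in[0,\infty]$. There is $\Gamma>0$, depending only on $m$, with the following property. For every schedule with $\lambda_k\le\Lambda$ and every horizon $T$, some Euclidean instance satisfies*
$$
\|\mathbf x_k-\mathbf x^*\|^2\ge\frac{\Delta_0}{2}\exp\Big(-\frac{\Gamma k}{\mathcal T^*(\kappa,\Lambda)}\Big),\qquad0\le k\le T.
$$
*The game is quadratic and strongly monotone, its costs do not depend on the schedule, and the communication graph is complete at every iteration.*

**Proof.** Multiplying the costs by a positive constant and dividing the step sizes by the same constant leaves the strategies, $\lambda_k$, $\kappa$ and $\Delta_0$ unchanged. One may therefore assume $L=3\sqrt m$. Then $\mu=3\sqrt m/\kappa\le\theta^4/36$.

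Take the game (9) with $a$ as in (12). Lemma 6 supplies admissible sequences, and Lemma 5 realizes them up to time $T$ for a sufficiently large $R$. Since $\|\mathbf x_k-\mathbf x^*\|^2=m|\xi_k|^2\ge\frac23\Delta_0|\xi_k|^2$, it remains to bound $|a|^2N_a/\mu^2$ from below.

The function $z\mapsto z^2\ln(\theta/(3z))$ is increasing on $(0,\theta^3/12]$. Evaluating it at the two terms in (12) gives
$$
\frac{|a|^2N_a}{\mu^2}\ge\frac1{\ln40}\max\Big\{\frac{\theta^2}{4\mu}\ln\frac{2}{3\sqrt\mu},\ \frac{\theta^8}{48^2\mu^2\ell^2}\ln\frac{16\ell}{\theta^3}\Big\}.
$$
The right side is at least $\mathcal T^*(\kappa,\Lambda)$ times a positive constant depending only on $m$. ∎

**Corollary 1.** *Let $m\ge5$, $\gamma\le1/(2m)$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/4$.*

1. *If $\kappa\le\ell\le\infty$, then $T(\Lambda,\varepsilon)\asymp T_{\rm E}(\Lambda,\varepsilon)\asymp\kappa\ln\kappa\,\ln(1/\varepsilon)$.*
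2. *For each fixed $\Lambda<\infty$, $T(\Lambda,\varepsilon)\asymp T_{\rm E}(\Lambda,\varepsilon)\asymp\kappa^2\ln(1/\varepsilon)$, with constants that also depend on $\Lambda$.*
3. *If $\ell^2\ln\ell\le\kappa$, then $T_{\rm E}(\Lambda,\varepsilon)\asymp\kappa^2\ell^{-2}\ln\ell\,\ln(1/\varepsilon)$.*
4. *If $\ell\ge\kappa^\chi$ with $\chi>1/2$, then $T_{\rm E}(\Lambda,\varepsilon)\asymp\kappa\ln\kappa\,\ln(1/\varepsilon)$, with constants that also depend on $\chi$.*

*Whenever $\ell^2\ln\ell>\kappa$, one has $\kappa\ln\kappa\lesssim T_{\rm E}(\Lambda,\varepsilon)/\ln(1/\varepsilon)\lesssim\kappa\ln^2\kappa$.*

**Proof.** Theorem 2 and $\ln(1/(2\varepsilon))\ge\frac12\ln(1/\varepsilon)$ give
$$
T(\Lambda,\varepsilon)\ge T_{\rm E}(\Lambda,\varepsilon)\gtrsim\mathcal T^*(\kappa,\Lambda)\ln(1/\varepsilon).
$$
A schedule that obeys a smaller cap also obeys the given cap. The four upper bounds therefore follow from Theorem 1, applied with $\kappa$, $2$, $\ell$ and $\kappa^\chi$, respectively, in place of $\ell$. For the last claim, apply case 2 of Theorem 1 with the solution $\ell'\le\ell$ of $\ell'^2\ln\ell'=\kappa$. ∎

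**Remark 3.** The schedule for which Zhu et al. (2026) prove the $\mathcal O(1/k)$ rate has $\lambda_k\le3/2$. By Theorem 2, it needs at least order $\kappa^2$ iterations in the worst case, even for $\varepsilon=1/4$. No redesign of the step sizes removes this cost while the weights stay bounded, and $\lambda_k\equiv0$ already attains the same order.

**Remark 4.** For $\Lambda=\infty$, the proof of Lemma 6 uses only $c_k\ge0$ and $b_k\in\mathbb R$. Thus inserting pure communication rounds, with $b_k=c_k=0$, does not remove the factor $\ln\kappa$. The lower bound concerns Algorithm 1 with network weights that may depend on the schedule. It makes no claim about fixed weight matrices or about other distributed algorithms.

## 6 Conclusion

This paper has determined the optimal worst-case order of Algorithm 1 over all predetermined schedules. Under the conditions of Corollary 1, that order is $\kappa\ln\kappa\,\ln(1/\varepsilon)$, and a sawtooth schedule attains it. Bounded extrapolation weights give only $\kappa^2\ln(1/\varepsilon)$. For the Euclidean mirror map, the trade-off between these orders has been found except for caps near $\sqrt\kappa$, where a gap of at most a factor $\ln\kappa$ remains. The intermediate trade-off for general mirror maps and the sharp dependence on $m$, $\gamma$ and $Q$ remain open.
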